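# On Optimal Step Sizes and Exact Constants for Early Stopping in Gradient Descent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest asymptotic error that early stopped gradient descent can guarantee for regression in a reproducing kernel Hilbert space (RKHS). The optimization is over all deterministic positive step sizes and stopping times, for every source exponent $r$, in both the $\mathscr L^2$ and the RKHS norm. There are three regimes in $\mathscr L^2$. Short steps are best up to the positive root $r_*\approx1.256$ of $e^r=1+2r$. On an interval $[r_*,r_{**}]$, and nowhere else, gradient descent attains the exact minimax constant over all estimators. Beyond $r_{**}$, and always in the RKHS norm, weighted Chebyshev steps are best. Whenever long steps improve the constant, they also reduce the stopping time to the square root of its usual order. A fixed combination of finitely many iterates is exactly minimax in every case.

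*Key words and phrases:* Gradient descent, Early stopping, Minimax constant, Chebyshev step sizes, Laguerre–Pólya class.

## 1. Introduction

In this paper we ask how well gradient descent can learn a regression function from $m$ random examples when its step sizes and stopping time are chosen as well as possible.

Yao, Rosasco, and Caponnetto (2007) assumed a bounded kernel, bounded outputs, and a source condition of order $r>0$. For polynomially decaying step sizes they proved the rate $m^{-r/(2r+2)}$ in $\mathscr L^2$, and the rate $m^{-(r-1/2)/(2r+2)}$ in the RKHS when $r>\frac12$. The denominator has since been lowered to its optimal value $2r+1$. Lin, Rudi, Rosasco, and Cevher (2020) obtain this for all $r$, with a number of iterations of order $m^{1/(2r+1)}$. Their bounds contain a non-sharp constant, multiplied by a power of $\log(6/\delta)$ at confidence $1-\delta$.

These results settle the exponent of $m$. They do not tell us whether gradient descent is as accurate as the best estimator, or whether the step sizes affect its accuracy at all. We answer both questions under the original hypotheses. Our upper and lower bounds agree up to a factor $1+o(1)$, and their leading term does not depend on $\delta$.

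The argument has two parts. First, we show that the worst-case error is asymptotically an explicit functional of the rescaled residue polynomial of the iteration, uniformly over kernels and measures. Second, we minimize this functional. Residue polynomials have only positive zeros, so this is an extremal problem for entire functions, and we solve it by comparing conformal maps.

Section 2 states the results, and Section 3 relates them to earlier work. Section 4 solves the extremal problem. Section 5 bounds the sample and approximation errors, and Section 6 proves the lower bounds. Section 7 lists open problems.

## 2. Main Results

### 2.1. Definitions and Notations

Let $K$ be a Mercer kernel on a closed subset $X$ of a Euclidean space, with RKHS $\mathscr H_K$. The sample $\mathbf z=(x_i,y_i)_{i=1}^m$ is drawn independently from a measure $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $\mathscr L^2_{\rho_X}$, $L_K$ for the integral operator of $K$ on that space, and $T=\mathbb E[K_x\otimes K_x]$ for its version on $\mathscr H_K$. Put
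$$\hat T=\frac1m\sum_iK_{x_i}\otimes K_{x_i},\qquad S^*_{\mathbf x}\mathbf y=\frac1m\sum_iy_iK_{x_i}.$$

**Standing Assumption.** For fixed $\kappa,M,R,r>0$:

1. $K(x,x)\le\kappa^2$ on $X$, and $|y|\le M$ almost surely;
2. $f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_\rho\le R$.

Let $\mathscr P(K)$ be the set of such measures. For $r\ge\frac12$ we identify $f_\rho$, as usual, with $T^{r-1/2}h$, where $h\perp\ker T$ and $\|h\|_K\le R$.

A parameter $q$ lets us treat the two norms together:

- $q=\frac12$ means $\|\cdot\|=\|\cdot\|_\rho$ and $r>0$;
- $q=1$ means $\|\cdot\|=\|\cdot\|_K$ and $r>\frac12$.

Thus $\|f\|=\|T^{1-q}f\|_K$ on $\mathscr H_K$. Define
$$p=r+\tfrac12-q,\quad w=\frac q{p+q},\quad\lambda=\Big(\frac{\kappa^2M^2}{R^2m}\Big)^{1/(2r+1)},\quad\varepsilon_m=R\lambda^p=\frac{\kappa M}{\lambda^q\sqrt m}.$$
All limits are taken as $m\to\infty$. The confidence parameter $\delta=\delta_m\in(0,1)$ may be any sequence with
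$$\ell:=\log(6/\delta)=o\big(m^{\min(1,2r)/(2r+1)}\big).\tag{1}$$
Equivalently, $\ell\lambda\to0$ and $\ell/(m\lambda)\to0$. In upper bounds, $o(\cdot)$ and $O(\cdot)$ are uniform in $K$ and $\rho\in\mathscr P(K)$.

### 2.2. Gradient Descent Algorithms and Their Profiles

For deterministic step sizes $\gamma_t>0$, consider
$$f^{\mathbf z}_{t+1}=f^{\mathbf z}_t-\frac{\gamma_t}m\sum_{i=1}^m\big(f^{\mathbf z}_t(x_i)-y_i\big)K_{x_i},\qquad f_0^{\mathbf z}=0.\tag{2}$$
Given a polynomial $P$ with $P(0)=1$, put $g(x)=(1-P(x))/x$ and $f^{\mathbf z}_P=g(\hat T)S_{\mathbf x}^*\mathbf y$. By induction, $f_t^{\mathbf z}=f_P^{\mathbf z}$ for the *residue polynomial* $P(x)=\prod_{i<t}(1-\gamma_ix)$.

A *profile* is a real entire function $\psi$ with $\psi(0)=1$. Set
$$B(\psi)=\sup_{u>0}u^p|\psi(u)|,\qquad V(\psi)=\sup_{u>0}\frac{|1-\psi(u)|}{u^q},\qquad W=\sqrt{B^2+V^2}.$$
Let $W_*(\psi)$ be the minimum of $W$ over the dilations $\psi(c\,\cdot)$. When finite, it is reached at $c^{2p+2q}=pB^2/(qV^2)$, and
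$$W_*^2=\Big(\frac{B^2}w\Big)^w\Big(\frac{V^2}{1-w}\Big)^{1-w}.\tag{3}$$

We say that polynomials $P_m$ with $P_m(0)=1$ *realize* $\psi$ if $\psi_m(z):=P_m(\lambda z)\to\psi(z)$ locally uniformly in $\mathbb C$ and
$$\limsup_m\ \sup_{0\le u\le\kappa^2/\lambda}u^p|\psi_m(u)|\le B(\psi)<\infty.\tag{4}$$

Two families of steps will be used.

*Short steps.* Take $\gamma_t=\kappa^{-2}(t+1)^{-\theta}$ with $\theta\in[0,1)$, and stop as soon as $\sum_{i<t}\gamma_i\ge c/\lambda$. This realizes $e^{-cu}$, because $\lambda\max_i\gamma_i\to0$ and $0\le\psi_m(u)\le e^{-cu}$ on $[0,\kappa^2/\lambda]$.

*Chebyshev steps.* Let $C_n$ minimize $\max_{[0,1]}x^p|C_n(x)|$ among polynomials of degree at most $n$ with $C_n(0)=1$. Write the minimum as $L_n^{-p}$ and put $E_n(u)=C_n(u/L_n)$. A *Chebyshev cycle* at scale $c$ uses as steps the reciprocals of the $n$ zeros of $E_n(cx/\lambda)$. Proposition 4.4 shows that these zeros are positive and that $E_n$ converges to a profile $E=E^{(p)}$.

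Finally, let $r_*=1.2564\ldots$ be the positive solution of $e^r=1+2r$, and define
$$\Gamma_{\min}=\sqrt{w^w(1-w)^{1-w}},\qquad\Gamma_0=W_*(e^{-u}).$$
The constant $\Gamma_0$ is explicit by (3). For $e^{-u}$ we have $B=(p/e)^p$, while $V=(1-e^{-r_*})/\sqrt{r_*}$ if $q=\frac12$ and $V=1$ if $q=1$.

### 2.3. Early Stopping and Sharp Probabilistic Bounds

**Main Theorem.** *There are positive step sizes and a stopping rule $t^*(m)$, depending only on $m,q,r,R,M,\kappa$, such that for every $K$ and $\rho\in\mathscr P(K)$, with probability at least $1-\delta$,*
$$\|f^{\mathbf z}_{t^*(m)}-f_\rho\|\le(\Gamma+o(1))\,\varepsilon_m.\tag{5}$$
*For an absolute constant $r_{**}\in(1.9,\,2.41)$, the value of $\Gamma$ is as follows.*

1. *In $\mathscr L^2_{\rho_X}$ with $r\le r_*$, we have $\Gamma=\Gamma_0$, attained by short steps. It exceeds $\Gamma_{\min}$ for $r<r_*$ and equals $\Gamma_{\min}$ for $r=r_*$.*
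2. *In $\mathscr L^2_{\rho_X}$ with $r_*<r\le r_{**}$, we have $\Gamma=\Gamma_{\min}<\Gamma_0$, attained by a fixed number of Chebyshev cycles.*
3. *In $\mathscr L^2_{\rho_X}$ with $r>r_{**}$, and in $\mathscr H_K$ with any $r>\frac12$, we have $\Gamma=W_*(E)$, attained by one Chebyshev cycle. Here $\Gamma_{\min}<\Gamma<\Gamma_0$.*

*In cases 2 and 3, $t^*(m)=O(m^{1/(4r+2)})$. In every case, suitably stopped short steps satisfy (5) with $\Gamma_0$ in place of $\Gamma$.*

One fixed kernel shows that these bounds cannot be improved. On $\{0,1,2,\dots\}\times[0,\kappa]$ let
$$K_0((j,s),(j',s'))=ss'\,\mathbf 1_{j=j'}.$$
Call $A$ a *lower constant* for a sequence of estimators $\hat f_m$ if, for every $A'<A$,
$$\sup_{\rho\in\mathscr P(K_0)}\mathbf{Prob}\{\|\hat f_m-f_\rho\|\ge A'\varepsilon_m\}\to1.$$

**Theorem 2.1 (Lower Bounds).**

1. *$\Gamma$ is a lower constant for (2), for all deterministic positive step sizes and stopping times, which may depend on $m$. If the steps are uniformly bounded, so is $\Gamma_0$.*
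2. *$\Gamma_{\min}$ is a lower constant for every sequence of estimators.*
3. *Suppose deterministic polynomials $P_m$ give $\|f^{\mathbf z}_{P_m}-f_\rho\|\le A\varepsilon_m$ with probability at least $\frac12$ for all $\rho\in\mathscr P(K_0)$. Then $\deg P_m\ge c\,m^{1/(4r+2)}$ for some $c>0$ and all large $m$.*

The gap between $\Gamma$ and $\Gamma_{\min}$ can be closed by keeping a few earlier iterates.

**Theorem 2.2.** *There are $J\in\mathbb N$ and real $c_1,\dots,c_J$, depending only on $p$ and $q$, with the following property. If a suitable Chebyshev cycle of length $n=O(m^{1/(4r+2)})$ is repeated $J$ times, then with probability at least $1-\delta$,*
$$\Big\|\sum_{j=1}^Jc_jf^{\mathbf z}_{jn}-f_\rho\Big\|\le(\Gamma_{\min}+o(1))\,\varepsilon_m.$$

**Remark 2.3.** It follows that $\Gamma_{\min}\varepsilon_m$ is the exact asymptotic minimax error. In $\mathscr L^2_{\rho_X}$ its square is
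$$\frac{R^2}{2r+1}\Big(\frac{2r\kappa^2M^2}{R^2m}\Big)^{2r/(2r+1)}.$$
The last iterate of gradient descent can attain it if and only if $r_*\le r\le r_{**}$.

**Remark 2.4.** Take $r=1$ and the RKHS norm. Then $E_n(N^2\sin^2\phi)=\sin N\phi/(N\sin\phi)$ with $N=2n+1$, and $E(u)=\sin\sqrt u/\sqrt u$. The optimal steps are proportional to $1/\sin^2(\pi j/N)$, $j=1,\dots,n$, and
$$\Gamma^2_{\min}=(4/27)^{1/3}\approx0.529,\qquad\Gamma^2=(3/16)^{1/3}\approx0.572,\qquad\Gamma_0^2\approx0.611.$$
The number of iterations falls from order $m^{1/3}$ to order $m^{1/6}$.

The upper bounds rest on the next two theorems. In both, $P=P_m$ realizes a profile $\psi$, and $f_P^{\mathbf x}=\mathbb E[f_P^{\mathbf z}\mid x_1,\dots,x_m]$.

**Theorem 2.5 (Sample Error).** *With probability at least $1-\delta/2$,*
$$\|f_P^{\mathbf z}-f_P^{\mathbf x}\|\le(V(\psi)+o(1))\varepsilon_m,\qquad\langle f_P^{\mathbf z}-f_P^{\mathbf x},f_P^{\mathbf x}-f_\rho\rangle\le o(\varepsilon_m)\|f_P^{\mathbf x}-f_\rho\|.$$

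**Theorem 2.6 (Approximation Error).** *With probability at least $1-\delta/2$,*
$$\|f_P^{\mathbf x}-f_\rho\|\le(B(\psi)+o(1))\varepsilon_m.$$

**Proof of the Main Theorem and Theorem 2.2.** Expanding the square and applying Theorems 2.5 and 2.6 gives, with probability at least $1-\delta$,
$$\|f_P^{\mathbf z}-f_\rho\|\le(W(\psi)+o(1))\varepsilon_m.$$
The best dilation of $e^{-u}$ yields the statement on short steps. Proposition 4.6 supplies profiles with $W_*=\Gamma$ and proves the comparisons between the constants. In cases 2 and 3, Proposition 4.4(3) realizes their best dilations with $O(\lambda^{-1/2})=O(m^{1/(4r+2)})$ steps. For Theorem 2.2, use the profile of Proposition 4.7. ∎

## 3. Discussions on Related Work

### 3.1. Rates versus Constants

Optimal exponents for spectral methods were obtained for $r\ge\frac12$ by Bauer, Pereverzev, and Rosasco (2007) and Blanchard and Mücke (2018). The closest result under our hypotheses is that of Lin et al. (2020), which gives an error of order $\varepsilon_m\log^{5/2-q}(6/\delta)$. We borrow from this literature the comparison of $T+\tau$ with $\hat T+\tau$. Applying it at a level $\tau\ll\lambda$ costs only a factor $1+o(1)$.

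Additional capacity or embedding hypotheses give faster rates (e.g., Fischer and Steinwart, 2020), and we do not impose them. Kim et al. (2026) bound the risk of gradient descent in linear regression from both sides, up to constant factors, under assumptions on the design. Ali, Kolter, and Tibshirani (2019) bound the ratio between the risks of gradient flow and ridge regression.

### 3.2. Perspectives on Exact Minimax Theory

Exact minimax constants go back to Pinsker (1980) and, in regression, Nussbaum (1985). Dicker (2016) treats linear regression over spheres of growing dimension, and Lu, Ding, Zhang, and Lin (2024) treat inner product kernels with uniform design. Velikanov, Panov, and Yarotsky (2024) express the error as a functional of a spectral profile and optimize it in two specific data models.

The proof of Theorem 2.1(2) is Pinsker's Bayesian argument, carried out with the van Trees inequality (Gill and Levit, 1995). Our contribution lies in the upper bound valid for all bounded kernels and designs, and in the optimization over the profiles that gradient descent can produce.

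### 3.3. Perspectives on Landweber Iterations and Long Steps

For inverse problems with deterministic noise, Vainikko (1987) found that classical methods attain the optimal constant on limited ranges of source exponents. The interval $[r_*,r_{**}]$ is a statistical counterpart of this phenomenon.

Chebyshev steps go back at least to Young (1953), and weighted extremal polynomials such as $C_n$ appear in Nemirovskii and Polyak (1984). Pagliana and Rosasco (2019) obtain the optimal learning rate in $O(m^{1/(4r+2)})$ iterations using momentum, for $r$ within the qualification of the method. So the square-root saving alone is known, and Theorem 2.1(3) is the classical polynomial argument. What we add is that long steps can be strictly more accurate than short ones, and exactly when they are optimal. We assume exact arithmetic; see Agarwal, Goel, and Zhang (2021) for stable orderings of Chebyshev steps.

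The conformal maps of Section 4.2 are the classical comb maps, surveyed by Eremenko and Yuditskii (2012).

## 4. An Extremal Problem for Residue Polynomials

### 4.1. Profiles with Positive Zeros

Let $\mathscr A$ be the class of nonconstant functions
$$\psi(z)=e^{-\beta z}\prod_j(1-z/z_j),\qquad\beta\ge0,\quad0<z_1\le z_2\le\cdots,\quad\sum_j1/z_j<\infty.$$
Missing zeros are set to $\infty$, and $z_0=0$. By Laguerre's theorem (Levin, 1980, Chapter VIII), $\mathscr A\cup\{1\}$ is the closure of the residue polynomials under locally uniform convergence. Since $|\psi(z)|\le e^{|\psi'(0)z|}$, any subfamily with bounded $\psi'(0)$ is relatively compact.

On $[0,z_1)$, a function $\psi\in\mathscr A$ is decreasing, convex and log-concave. On this interval
$$-u\psi'(u)/\psi(u)=\beta u+\sum_j\frac u{z_j-u}$$
increases strictly from $0$ to $\infty$. Let $\xi=\xi(\psi)$ be the point where it equals $p$. This is the unique maximizer of $u^p\psi(u)$ on $[0,z_1)$, and it depends continuously on $(\psi,p)$. Put
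$$\psi^+=\psi\mathbf 1_{[0,z_1)},\qquad\alpha(\psi)=\psi(\xi),\qquad N_\psi(u)=\frac{-u\psi'(u)}{1-\psi(u)}.$$
The number $\alpha$ is invariant under dilation, and $N_\psi(\xi)=p\alpha/(1-\alpha)$. In particular, $N_\psi(\xi)=q$ exactly when $\alpha=w$. We also have
$$V(\psi)\ge V_1(\psi):=\sup_{0<u<z_1}\frac{1-\psi(u)}{u^q}=\sup_{u>0}\frac{1-\psi^+(u)}{u^q}.$$

Call $\psi$ *dominant* if $B(\psi)=\xi^p\psi(\xi)$. A dominant profile satisfies $|\psi|\le1$ on $[0,\infty)$, and it remains dominant when $p$ is decreased.

**Lemma 4.1.** *$N_\psi$ is nonincreasing on $(0,z_1)$.*

**Proof.** By approximation, it suffices to treat polynomials. With $o_j=u/(z_j-u)$ we have
$$\frac1{N_\psi}=\frac{\prod_j(1+o_j)-1}{\sum_jo_j}.$$
Its derivative in $o_i$ has the sign of $1-(1-s)\prod_{j\ne i}(1+o_j)$, where $s=\sum_{j\ne i}o_j$. This is positive for $s\ge1$, and at least $1-(1-s)e^s\ge0$ for $s<1$. Each $o_j$ increases with $u$. ∎

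Note that $N_\psi-q$ is the derivative of $\log((1-\psi)/u^q)$ with respect to $\log u$.

**Lemma 4.2.** *Let $\psi$ be dominant. If $q=1$, or if $q=\frac12$ and $p\ge\frac54$, then $V(\psi)=V_1(\psi)$.*

**Proof.** We may assume that $z_1$ is finite, and dilate so that $z_1=1$. Then $V_1\ge1$. Write $\psi=(1-u)\chi$, where $\chi$ is convex, log-concave and between $0$ and $1$ on $[0,z_2)$.

Let $q=1$. Then $V_1=|\psi'(0)|\ge1+1/z_2$. On $[1,z_2)$ we have $1\le1-\psi\le u$. For $u\ge z_2$ we have $|1-\psi|\le2\le V_1u$.

Let $q=\frac12$. We first show that $\chi(1)\le\frac12$. Suppose instead that $a=1-\chi(1)<\frac12$. Convexity gives $\chi\le1-au$ on $[0,1]$ and $\chi\ge1-au$ on $[1,z_2)$, so $z_2>2$. Since $p\ge1$ and $\xi<1$,
$$\xi^p\psi(\xi)\le\xi(1-\xi)(1-a\xi)<(2-\xi)(1-\xi)(1-a(2-\xi))\le(2-\xi)^p|\psi(2-\xi)|.$$
This contradicts dominance.

Log-concavity now gives $\chi(u)\le2^{-u}$ on $[1,z_2)$. Hence $1-\psi\le1+(u-1)2^{-u}\le\sqrt u$ there, because $2^u\ge1+\sqrt u$. On $[z_2,z_3)$ we have $0\le\psi\le1$. For $u\ge z_3$,
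$$|\psi(u)|\le B(\psi)\le\max_{[0,1]}v^{5/4}(1-v)<0.22.$$
On the other hand $\psi^+(z_3/2)\le\frac18$, so $V_1\sqrt{z_3}\ge\frac78\sqrt2>1.22$. Thus $|1-\psi(u)|\le V_1\sqrt u$ everywhere. ∎

### 4.2. A Comparison Principle and the Chebyshev Profile

For $k\ge0$ let $h_k(\psi)=\sup_{z_k<u<z_{k+1}}u^p|\psi(u)|$, with $h_k=0$ if the interval is empty. A profile that is not a polynomial has degree $\infty$.

**Lemma 4.3.** *Let $\psi,\chi\in\mathscr A$ satisfy $h_k(\psi)\le h_k(\chi)$ for all $k<\deg\chi$. Then $\psi^+\le\chi$ on $[0,\xi(\chi)]$.*

*If moreover $h_0(\psi)=h_0(\chi)$, then $\alpha(\psi)\le\alpha(\chi)$. In that case, unless $\psi=\chi$, we have $\psi<\chi$ on $(0,\xi(\chi))$ and $\psi'(0)<\chi'(0)$.*

**Proof.** On the upper half-plane $\mathbb H$ define, with principal logarithms,
$$\Phi_\psi(z)=p\log z-\beta z+\sum_j\log(1-z/z_j).$$
We have $\operatorname{Im}\Phi_\psi'<0$. Integrating along segments shows that $\Phi_\psi$ is injective. Its image $\Omega_\psi$ lies in $\{-\pi\deg\psi<\operatorname{Im}\zeta<p\pi\}$.

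We next identify the boundary of $\Omega_\psi$. The modulus of $\Phi_\psi$ tends to infinity at $0$ and at each zero. The same holds as $z\to\infty$. This is clear if there are finitely many zeros. Otherwise, $\operatorname{Re}\Phi_\psi\ge p\log|z|$ on $\operatorname{Re}z\le0$. On $\operatorname{Re}z\ge0$ we have $\operatorname{Im}\Phi_\psi\to-\infty$, since each $\arg(1-z/z_j)$ is negative with upper limit at most $-\pi/2$.

Hence $\partial\Omega_\psi$ consists of the finite boundary values on the real axis. These form the line $\operatorname{Im}\zeta=p\pi$ and the slits
$$\{\operatorname{Im}\zeta=-k\pi,\ \operatorname{Re}\zeta\le\log h_k(\psi)\},\qquad k\ge0.$$
In particular, $\Omega_\psi$ contains the strip $0<\operatorname{Im}\zeta<p\pi$. By hypothesis, the connected set $\Omega_\chi$ misses $\partial\Omega_\psi$. It contains the same strip, so $\Omega_\chi\subset\Omega_\psi$. Therefore $\omega=\Phi_\psi^{-1}\circ\Phi_\chi$ is a holomorphic self-map of $\mathbb H$.

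The function $A_\psi(u)=u\psi(u)^{1/p}$ is analytic with positive derivative on $(-\infty,\xi(\psi))$, and maps that interval onto $(-\infty,h_0(\psi)^{1/p})$. Just above the interval, $\Phi_\psi=p\log A_\psi$. Define $u^*\le\xi(\chi)$ by $A_\chi(u^*)^p=h_0(\psi)$. Then $\omega$ continues analytically across $(-\infty,u^*)$ as the real function $A_\psi^{-1}\circ A_\chi$, with $\omega(0)=0$ and $\omega'(0)=1$.

By Nevanlinna's representation,
$$\omega(z)=a+bz+\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)d\mu(t),\qquad\mu\ge0.$$
By Stieltjes inversion, $\mu$ is carried by $[u^*,\infty)$. So $\omega''(u)=2\int(t-u)^{-3}d\mu\ge0$ for $u<u^*$, and $\omega(u)\ge u$ on $[0,u^*)$. On this interval,
$$A_\psi(u)\le A_\psi(\omega(u))=A_\chi(u).$$
On $[u^*,\xi(\chi)]$ we have $u^p\psi^+\le h_0(\psi)\le u^p\chi$. This proves the first assertion.

If the two values $h_0$ agree, then $u^*=\xi(\chi)\le\xi(\psi)$, and $\alpha=h_0\xi^{-p}$ gives $\alpha(\psi)\le\alpha(\chi)$. If $\mu=0$, then $\omega$ is the identity and $\psi=\chi$. Otherwise $\omega''>0$, so the inequality is strict on $(0,u^*)$. Expanding $A_\psi\circ\omega=A_\chi$ at $0$ gives $\chi'(0)-\psi'(0)=p\,\omega''(0)/2>0$. ∎

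**Proposition 4.4.**

1. *$L_n\ge c_pn^2$ for some $c_p>0$. The polynomials $E_n$ belong to $\mathscr A$ and converge locally uniformly to a dominant $E\in\mathscr A$ with $B(E)=1$ and $|E'(0)|\le p/e$.*
2. *If $\psi\in\mathscr A$ and $B(\psi)\le1$, then $\psi^+\le E$ on $[0,\xi(E)]$. Every dominant $\psi$ has $\alpha(\psi)\le\alpha(E)$. The profile $E$ is not an exponential.*
3. *For $s\in[0,1]$ and an integer $k\ge0$, the profile $\psi_{s,k}(u)=E(u)E(su)^k$ is dominant. Each of its dilations is realized by at most $k+1$ Chebyshev cycles of length $O(\lambda^{-1/2})$.*

**Proof.** (1) For odd $N$, the function $(\sin N\phi/(N\sin\phi))^{\lceil2p\rceil}$ is a polynomial in $x=\sin^2\phi$ of degree $\lceil2p\rceil(N-1)/2$. It equals $1$ at $0$, and its modulus is at most $(N^2x)^{-p}$ on $(0,1]$. This gives the bound on $L_n$.

By Chebyshev's alternation theorem, $u^pE_n(u)$ takes the values $\pm1$ alternately at $n+1$ points of $(0,L_n]$. Thus $E_n$ has $n$ simple positive zeros, and $h_k(E_n)=1$ for $k<n$.

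The profile $e^{-pu/e}$ has $B=1$, so Lemma 4.3 gives $|E_n'(0)|\le p/e$. The same lemma gives $E_{n+1}\le E_n$ on $[0,1]$, since every $\xi(E_n)$ is at least $1$. Vitali's theorem yields the limit $E$. As $L_n\to\infty$, we have $B(E)\le1$, so $E$ is nonconstant. Finally $\xi(E_n)\to\xi(E)$ gives $h_0(E)=1$.

(2) Apply Lemma 4.3 with $\chi=E_n$ and let $n\to\infty$. If $\psi$ is dominant, dilate it so that $B(\psi)=1$. The comparison forces $\xi(\psi)\ge\xi(E)$, that is, $\alpha(\psi)\le\alpha(E)$.

For large $k$ the profile $(1-u/k)e^{-u}$ is dominant, and strict log-concavity gives it $\alpha>e^{-p}$. Exponentials have $\alpha=e^{-p}$, so $E$ is not one.

(3) Let $u\ge\xi=\xi(E)$. Then $|E(su)|\le E(s\xi)$, because $E$ decreases on $[0,\xi]$ and $|E|\le E(\xi)$ afterwards. Hence $u^p|\psi_{s,k}(u)|\le\xi^p\psi_{s,k}(\xi)$, which proves dominance.

Given $c>0$, take the least $n$ with $L_n\ge c\kappa^2/\lambda$, and put $P_m(x)=E_n(cx/\lambda)E_n(scx/\lambda)^k$. The same argument applied to $E_n$ shows that the supremum in (4) is reached on $[0,\xi(E_n)/c]$. Locally uniform convergence then gives (4). ∎

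### 4.3. The Optimal Profiles

Define
$$\nu(p)=N_E(\xi(E))\ \text{ for }E=E^{(p)},\qquad r_{**}=\sup\{p:\nu(p)\ge\tfrac12\}.$$

**Lemma 4.5.** *We have $1.9<r_{**}<2.41$, and $\nu(p)\ge\frac12$ if and only if $p\le r_{**}$.*

**Proof.** By Proposition 4.4(2), $\nu(p)$ is the maximum of $N_\psi(\xi(\psi))$ over dominant $\psi$. Lowering $p$ preserves dominance and lowers $\xi$. By Lemma 4.1, $\nu$ is therefore nonincreasing.

For the numerical bounds we use the Riccati–Bessel functions
$$F_0=\sin s,\qquad F_1=\frac{\sin s}s-\cos s,\qquad F_{l+1}=\frac{2l+1}sF_l-F_{l-1}.$$
The Bessel product formula shows that $\chi_l(s^2)=(2l+1)!!\,F_l(s)/s^{l+1}$ defines a member of $\mathscr A$. At $u=s^2$ it satisfies $-u\chi_l'/\chi_l=sF_{l+1}/(2F_l)$. Moreover $F_l''+(1-l(l+1)/s^2)F_l=0$. By Sonin's theorem (Szegő, 1975, Theorem 7.31.1), the successive maxima of $|F_l|$ decrease for $l\ge1$. Their limit is $1$. The first positive zeros of $F_2$ and $F_3$ exceed $5$.

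Since $u^2\chi_3(u)=105F_3(s)$, the profile $\chi_3$ is dominant for all $p\le2$. At $s=4.9$ we have $F_3=1.1477\ldots$ and $F_4=0.8941\ldots$. So $s^2=\xi(\chi_3)$ for $p=1.908\ldots$, with $\alpha=0.2090\ldots$ and $N=0.504\ldots$. Hence $r_{**}>1.9$.

At $s=4.45$ we have $F_2=0.9943\ldots$ and $F_3=1.0748\ldots$. So $s^2=\xi(\chi_2)$ for $p=2.405\ldots$, with $\alpha=0.1692\ldots$ and $N<0.491$. Here $u^p|\chi_2|=15s^{2p-3}|F_2|$ and $F_2(4.45)<1$, so $h_k(\chi_2)\ge h_0(\chi_2)$ for every $k$. Dilate $\chi_2$ to have $h_0=1$ and apply Lemma 4.3 with $\psi=E$. This gives $\nu(p)<0.491$, whence $r_{**}<2.41$.

Finally let $p\uparrow r_{**}$. A subsequence of $E^{(p)}$ converges. For the exponent $r_{**}$, the limit has $B\le1$, $h_0=1$ and $N(\xi)\ge\frac12$. Thus $\nu(r_{**})\ge\frac12$. ∎

**Proposition 4.6.** *The minimum of $W_*$ over $\mathscr A$ equals the constant $\Gamma$ of the Main Theorem, and the comparisons with $\Gamma_{\min}$ and $\Gamma_0$ stated there hold. It is attained by $e^{-u}$ in case 1, by some $\psi_{s,k}$ in case 2, and by $E$ in case 3.*

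**Proof.** For every profile and every $u>0$,
$$1\le|\psi(u)|+|1-\psi(u)|\le Bu^{-p}+Vu^q\le W\,(u^{-2p}+u^{2q})^{1/2}.$$
The minimum of $u^{-2p}+u^{2q}$ is $\Gamma_{\min}^{-2}$, so $W_*\ge\Gamma_{\min}$. The equality conditions in this chain, together with (3) for the converse, give the following criterion.

> (∗) $W_*(\psi)=\Gamma_{\min}$ if and only if the suprema $B$ and $V$ are attained at a common point $u$ with $\psi(u)=w$.

When $q=\frac12$, the two suprema for $e^{-u}$ are attained only at $p$ and at $r_*$, respectively. Also $e^{-r_*}=1/(2r_*+1)$. So in $\mathscr L^2_{\rho_X}$ we have $\Gamma_0=\Gamma_{\min}$ exactly when $r=r_*$.

*Case 1.* Dilate $\psi\in\mathscr A$ so that $\psi^+(p)=e^{-p}$. As $p\le r_*$, log-concavity gives $\psi^+(r_*)\le e^{-r_*}$. Hence $B(\psi)\ge B(e^{-u})$ and $V(\psi)\ge V(e^{-u})$. By (3), $W_*(\psi)\ge\Gamma_0$.

*Case 2.* Here $e^{-p}<w\le\alpha(E)$, by the definition of $r_*$ and Lemma 4.5. As $k\to\infty$, $E(u/(k+1))^{k+1}$ tends to an exponential, so $\alpha(\psi_{1,k})\to e^{-p}$. Fix $k$ with $\alpha(\psi_{1,k})<w$. Since $\psi_{0,k}=E$, continuity provides $s$ with $\alpha(\psi_{s,k})=w$.

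This profile is dominant and has $N(\xi)=q$. Since $p>r_*>\frac54$, Lemmas 4.1 and 4.2 show that $V$ is attained at $\xi$. So (∗) applies.

*Case 3.* Here $\nu(p)<q$. For $q=\frac12$ this is Lemma 4.5. For $q=1$ it holds because $E$ is convex and not affine on $[0,z_1)$.

By Lemmas 4.1 and 4.2, $V(E)$ is attained inside $(0,\xi(E))$ when $q=\frac12$, and equals $|E'(0)|$ when $q=1$. Dilate any $\psi\in\mathscr A$ with finite $B$ so that $B(\psi)=1$. Proposition 4.4(2) gives $V(\psi)\ge V(E)$, so $E$ is optimal. For $\psi=e^{-pu/e}$ the inequality is strict by Lemma 4.3, whence $\Gamma<\Gamma_0$.

Suppose that (∗) held for $E$ at a point $u$. If $u>z_1$, then $(1-w)u^{-q}<z_1^{-q}\le V(E)$, which is impossible. So $u=\xi(E)$ and $\alpha(E)=w$, contradicting $\nu(p)<q$. Thus $\Gamma>\Gamma_{\min}$. ∎

### 4.4. Combining Iterates

**Proposition 4.7.** *There are a dilation $b$ of $E$ and reals $c_1,\dots,c_J$ with sum $1$ such that $\psi=\sum_jc_jb^j$ has $W_*(\psi)=\Gamma_{\min}$. Each dilation of $\psi$ is realized by the polynomial of the estimator $\sum_jc_jf^{\mathbf z}_{jn}$, for a repeated Chebyshev cycle of length $n=O(\lambda^{-1/2})$.*

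**Proof.** By (3), it suffices to arrange
$$|\psi(u)|\le wu^{-p},\qquad|1-\psi(u)|\le(1-w)u^q\qquad(u>0).\tag{6}$$
Put $U_+=wu^{-p}$ and $U_-=1-(1-w)u^q$. By the weighted arithmetic–geometric mean inequality, $U_+>U_-$ for $u\ne1$. At $u=1$ the difference has a double zero with second derivative $pq$. It follows that for each $u\ne1$, the values satisfying (6) strictly form a nonempty open interval.

A partition of unity now gives a smooth $\varphi$ that satisfies (6), strictly for $u\neq1$, and that equals $1$ near $0$, $(U_++U_-)/2$ near $1$, and $0$ on $[A-1,\infty)$ for some $A>2$. Its slack in both inequalities is at least a positive multiple of
$$d(u)=\min\{u,(u-1)^2,u^{-p}\}.$$

Let $\xi=\xi(E)$ and $b(u)=E(\xi u/A)$. Then $b'<0$ on $[0,A]$, and $|b(u)|\le(\xi u/A)^{-p}\le b(A)$ for $u\ge A$. Hence $\varphi=bF(b)$ for a smooth $F$ on $[-1,1]$ that vanishes on $[-1,b(A)]$.

Approximate $F$ in $C^2[-1,1]$ by a polynomial $Q$ that matches $F$ at $1$ and matches $F$ and $F'$ at $b(1)$. Then $|bQ(b)-\varphi|\le C\|Q-F\|_{C^2}\,d$, with $C$ independent of $Q$. For a close enough approximation, $\psi=bQ(b)$ satisfies (6), and $\psi(1)=w$. Define the $c_j$ by $zQ(z)=\sum_jc_jz^j$.

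Finally, replace $b$ by $b_n(u)=E_n(\xi u/A)$. For $A\le u\le AL_n/\xi$ we have
$$u^p|b_nQ(b_n)|\le(A/\xi)^p\|Q-F\|_\infty,$$
which is at most $w=B(\psi)$ for a close enough approximation. On $[0,A]$ the convergence is uniform. After dilating and choosing $n$ as in Proposition 4.4(3), we obtain (4). Repeating a cycle $j$ times raises its residue polynomial to the power $j$, which identifies the estimator. ∎

## 5. Bounds for Sample Error and Approximation Error

### 5.1. Concentration of the Empirical Operator

Set
$$\eta=\Big(\frac{\ell+\log m}{m\lambda}\Big)^{1/5},\qquad\tau=\eta^2\lambda,\qquad D=\frac1{1-\eta}.$$
By (1), $\eta\to0$ and $D\to1$.

**Lemma 5.1.** *For large $m$, with probability at least $1-e^{-\ell}$,*
$$T+\tau\preceq D(\hat T+\tau),\qquad\hat T+\tau\preceq D(T+\tau).\tag{7}$$

**Proof.** We use Theorem 7.3.1 of Tropp (2015). Let $Z$ be a sum of independent centered self-adjoint matrices of norm at most $L$, with $\mathbb EZ^2\preceq\Sigma$ and $\|\Sigma\|=v$. Then for $\eta\ge\sqrt v+L/3$,
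$$\mathbf{Prob}\{\|Z\|>\eta\}\le8\,\frac{\operatorname{tr}\Sigma}v\exp\Big(-\frac{\eta^2}{2v+2L\eta/3}\Big).$$
The inequality passes to separable Hilbert spaces through increasing finite-dimensional compressions.

Take $Z=(T+\tau)^{-1/2}(\hat T-T)(T+\tau)^{-1/2}$ and $L=\kappa^2/(m\tau)$. Then $\mathbb EZ^2\preceq LT(T+\tau)^{-1}$. Raising the top eigenvalue of this bound to $L$ gives $\Sigma$ with $v=L$ and $\operatorname{tr}\Sigma/v\le1+\kappa^2/\tau$. For large $m$ this is at most $1+m$. Since $\eta^2/L=(\ell+\log m)/(\kappa^2\eta)$, the probability is eventually below $e^{-\ell}$. Finally, $\|Z\|\le\eta$ implies (7). ∎

**Lemma 5.2.** *If $P=P_m$ realizes $\psi$, then uniformly for $x\in[0,\kappa^2]$:*

1. $(x+\tau)^p|P(x)|\le(B(\psi)+o(1))\lambda^p$;
2. $(x+\tau)^{1-q}|g(x)|\le(V(\psi)+o(1))\lambda^{-q}$;
3. $\sqrt x\,(x+\tau)^{1-q}|g(x)|=O(\lambda^{1/2-q})$;
4. $(x+\tau)^{1-q}|P(x)|=O(\lambda^{1-q})$, *provided $r\ge\frac12$.*

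**Proof.** Put $u=x/\lambda$ and $G_m(u)=(1-\psi_m(u))/u=\lambda g(x)$. The functions $G_m$ converge locally uniformly to $(1-\psi)/u$. Together with (4), this gives $|\psi_m|\le C(1+u)^{-p}$ and $|G_m|\le C(1+u)^{-1}$ on $[0,\kappa^2/\lambda]$. Parts 3 and 4 follow.

For part 1, use $u+\eta^2\le(1+\eta)u$ when $u\ge\eta$, and boundedness of $\psi_m$ when $u<\eta$. For part 2, note that $(u+\eta^2)^{1-q}|G_m|$ converges uniformly on bounded sets and is uniformly $O(u^{-q})$ for large $u$. ∎

### 5.2. A Probabilistic Bound for Sample Error

**Proof of Theorem 2.5.** Condition on inputs for which (7) holds. Regard $A=T^{1-q}g(\hat T)S_{\mathbf x}^*$ as a map from Euclidean $\mathbb R^m$ to $\mathscr H_K$. By Lemma 5.2 and $\operatorname{tr}\hat T\le\kappa^2$,
$$\|A\|_{HS}^2\le\frac Dm\operatorname{tr}\big[\hat T(\hat T+\tau)^{2-2q}g(\hat T)^2\big]\le(V+o(1))^2\frac{\varepsilon_m^2}{M^2},\qquad\|A\|^2=O\Big(\frac{\lambda^{1-2q}}m\Big).\tag{8}$$

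The variables $e_i=y_i-f_\rho(x_i)$ are independent and centered, and each ranges over an interval of length $2M$. By Hoeffding's lemma, $\mathbb E\exp\langle a,\mathbf e\rangle\le\exp(M^2|a|^2/2)$ for all $a\in\mathbb R^m$. For such a vector, the inequality of Hsu, Kakade, and Zhang (2012) implies that, with probability at least $1-e^{-\ell}$,
$$\|A\mathbf e\|_K\le M\|A\|_{HS}+M\|A\|\sqrt{2\ell}.$$
The left side equals $\|f_P^{\mathbf z}-f_P^{\mathbf x}\|$. The last term is $O(\sqrt{\ell\lambda}\,\varepsilon_m)=o(\varepsilon_m)$.

The inner product in the theorem is a linear form in $\mathbf e$, whose coefficient vector has length at most $\|A\|\,\|f_P^{\mathbf x}-f_\rho\|$. With probability at least $1-e^{-\ell}$, it is at most $M\sqrt{2\ell}$ times that length. The total failure probability is at most $3e^{-\ell}=\delta/2$. ∎

### 5.3. A Probabilistic Bound for Approximation Error

**Proof of Theorem 2.6.** We work on the event (7) and put $s=r-\frac12$, so that $p=1-q+s$. Recall the Löwner–Heinz inequality: $0\preceq A\preceq A'$ implies $A^a\preceq A'^a$ for $a\in[0,1]$. With (7) it gives
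$$\|(T+\tau)^a(\hat T+\tau)^{-a}\|\le D^{|a|}\qquad(|a|\le\tfrac12).\tag{9}$$

*The case $\frac12\le r\le1$.* Here $f_P^{\mathbf x}-f_\rho=-P(\hat T)T^sh$. Applying (9) on both sides of $P(\hat T)$ gives
$$\|f_P^{\mathbf x}-f_\rho\|\le RD\,\|(\hat T+\tau)^pP(\hat T)\|.$$
Now use Lemma 5.2(1).

*The case $r>1$.* Write $T^s=\hat T^s+(T^s-\hat T^s)$. By (9) and parts 1 and 4 of Lemma 5.2,
$$\|f_P^{\mathbf x}-f_\rho\|\le(B+o(1))\varepsilon_m+O(\lambda^{1-q})\,\|T^s-\hat T^s\|.$$
We use the standard estimates $\|T^s-\hat T^s\|\le\|T-\hat T\|^s$ for $s\le1$, and $\|T^s-\hat T^s\|\le s\kappa^{2s-2}\|T-\hat T\|_{HS}$ for $s\ge1$ (Bhatia, 1997). By Proposition 5.3 of Yao et al. (2007),
$$\|T-\hat T\|_{HS}\le2\kappa^2\sqrt{\ell/m}$$
with probability at least $1-2e^{-\ell}$. By (1), this is $o(\lambda^r)$. Since $r\min(s,1)\ge s$, we get $\|T^s-\hat T^s\|=o(\lambda^s)$, as required.

*The case $r<\frac12$.* Now $q=\frac12$ and $p=r$. Let $\sigma=\eta\lambda$. Split $f_\rho=f_1+f_2$, where $f_1$ is the projection onto the eigenspaces of $L_K$ with eigenvalue at least $\sigma$. Expanding in eigenfunctions gives
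$$f_1=(T+\tau)^sh_1,\qquad\|h_1\|_K\le R\sqrt{1+\eta},\qquad\|f_2\|_\rho\le R\sigma^r.$$
Moreover $|f_2|\le H:=M+\kappa R\sigma^s$ almost everywhere. We have
$$f_P^{\mathbf x}-f_\rho=-P(\hat T)f_1+g(\hat T)S_{\mathbf x}^*(f_2(x_i))_i-f_2.$$
By (9) and Lemma 5.2(1), the first term has norm at most $(B+o(1))\varepsilon_m$. The third has norm $o(\varepsilon_m)$. By (8), the squared norm of the second is $O(m^{-1}\sum_if_2(x_i)^2)$.

A random variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Apply this to $f_2(x_i)^2/H^2$ and use Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\frac1m\sum_if_2(x_i)^2\le2R^2\sigma^{2r}+\frac{H^2\ell}m.$$
This is $o(\lambda^{2r})$, because $\ell/m=o(\lambda^{2r})$ and $\ell/(m\sigma)\le\eta^4$.

In each case the failure probability is at most $3e^{-\ell}=\delta/2$. ∎

## 6. Lower Bounds

For the kernel $K_0$, let $\rho_X$ put masses $\pi_j$ on finitely many points $(j,s_j)$. The eigenvalues of $L_K$ are $\mu_j=\pi_js_j^2$. Writing $f_j$ for the value of $f$ at the $j$th point, we have
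$$\|f\|^2\ge\sum_j\pi_j\mu_j^{1-2q}f_j^2.\tag{10}$$
Suppose the $j$th point occurs $n_j$ times in the sample, with mean label $\bar y_j$. Then $(f_P^{\mathbf z})_j=(1-P(\hat\mu_j))\bar y_j$, where $\hat\mu_j=n_js_j^2/m$.

### 6.1. Arbitrary Step Sizes

**Proof of Theorem 2.1(1).** Fix $u,v>0$ and $\zeta\in(0,1)$. Let $0<\mu\le v\lambda$ and $d=\lfloor(1-\zeta)\kappa^2/(v\lambda)\rfloor$. Define $\rho$ as follows.

- Point $0$ has mass $\zeta$, eigenvalue $u\lambda$, and the constant label $R(u\lambda)^r/\sqrt\zeta$.
- Points $1,\dots,d$ each have mass $(1-\zeta)/d$, eigenvalue $\mu$, and symmetric labels $\pm M$.

For large $m$ this measure belongs to $\mathscr P(K_0)$.

As $m/d$ grows like a power of $m$, Chernoff's bound gives $\max_j|n_j/(m\pi_j)-1|\to0$ in probability. Given the inputs, the variables $n_j\bar y_j^2$, $j\ge1$, are independent, with mean $M^2$ and second moment at most $3M^4$. Their average therefore tends to $M^2$ in probability. By (10),
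$$\frac{\|f_P^{\mathbf z}-f_\rho\|^2}{\varepsilon_m^2}\ge u^{2p}P(\hat\mu_0)^2+(1-\zeta-o_{\mathbb P}(1))\,v^{-2q}\min_{j\ge1}(1-P(\hat\mu_j))^2.\tag{11}$$

Let $\Lambda_m$ be the sum of the steps taken. It is enough to prove the claim along a subsequence of any given subsequence, so two situations remain.

Suppose $\lambda\Lambda_m\to\infty$. Take $\mu=1/(2\Lambda_m)$. On $[\mu/2,2\mu]$ all factors of $P$ lie in $[0,1]$, and $P\le e^{-1/4}$. For small $v$, the right side of (11) exceeds any prescribed constant with probability tending to one.

Suppose $\lambda\Lambda_m$ is bounded. Along a subsequence, $P_m(\lambda\,\cdot)\to\psi\in\mathscr A\cup\{1\}$. With $\mu=v\lambda$, the right side of (11) converges in probability to
$$u^{2p}\psi(u)^2+(1-\zeta)v^{-2q}(1-\psi(v))^2.$$
The supremum of this expression over $u,v,\zeta$ is $W(\psi)^2$. This is infinite for $\psi=1$, and at least $\Gamma^2$ otherwise by Proposition 4.6. If the steps are uniformly bounded, then $\psi(u)=e^{-\beta u}$ with $\beta\ge0$, and $W(\psi)\ge\Gamma_0$. ∎

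### 6.2. Arbitrary Estimators

**Proof of Theorem 2.1(2).** Let $u$ minimize $u^{-2p}+u^{2q}$. Put $\mu=u\lambda$, $d=\lfloor\kappa^2/\mu\rfloor$ and $\sigma=R\mu^r$. Use $d$ points, each of mass $1/d$ and eigenvalue $\mu$. At point $j$ let $y=\pm M$ with mean $a_j$.

Fix $\zeta>0$. Draw the numbers $a_j/\sigma$ independently from a smooth compactly supported density with second moment below $1$ and Fisher information at most $1+\zeta$. A smooth truncation of a Gaussian with variance slightly below $1$ will do. The source condition reads $d^{-1}\sum_ja_j^2\le\sigma^2$, so it holds with prior probability tending to one.

The van Trees inequality states that the Bayes quadratic risk is at least $1/(\mathbb EI+I_0)$, where $I$ and $I_0$ are the Fisher informations of the data and of the prior (Gill and Levit, 1995). One label has information $1/(M^2-a_j^2)$, which is at most $(1+\zeta)/M^2$ for large $m$. Let $v_j$ be the posterior variance of $a_j$. By this inequality and convexity in $n_j$,
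$$\frac1d\sum_j\mathbb E[v_j\mid\mathbf x]\ge\frac1{1+\zeta}\Big(\frac m{dM^2}+\frac1{\sigma^2}\Big)^{-1}.\tag{12}$$

Project the values of any estimator onto the convex hull of the prior support. This does not increase its loss. Call the results $\hat a_j$.

Given $\mathbf z$, the variables $(\hat a_j-a_j)^2$ are independent and $O(\sigma^2)$, with means at least $v_j$. Given $\mathbf x$, the $v_j$ are independent and $O(\sigma^2)$. Since $d\to\infty$, two applications of Chebyshev's inequality show that $d^{-1}\sum_j(\hat a_j-a_j)^2$ is at least the right side of (12) minus $o_{\mathbb P}(\sigma^2)$. Multiplying by $\mu^{1-2q}$ and using (10), we obtain
$$\frac{\|\hat f_m-f_\rho\|^2}{\varepsilon_m^2}\ge\frac{1}{(1+\zeta)(u^{2q}+u^{-2p})}-o_{\mathbb P}(1)=\frac{\Gamma_{\min}^2}{1+\zeta}-o_{\mathbb P}(1).$$
The prior gives vanishing mass to the complement of $\mathscr P(K_0)$, and $\zeta$ is arbitrary. The claim follows. ∎

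### 6.3. The Number of Iterations

**Proof of Theorem 2.1(3).** Use a single point with eigenvalue $\mu\in(0,\kappa^2]$ and the constant label $\min(R\mu^r,M)$. The error is then deterministic, and (10) gives
$$|P_m(\mu)|\le A\max\{(\lambda/\mu)^p,\ \kappa^{2q-1}\varepsilon_m/M\}.$$
With $A'=(2A)^{1/p}$, it follows that $|P_m|\le\frac12$ on $[A'\lambda,\kappa^2]$ for large $m$. Since $P_m(0)=1$, the extremal growth property of Chebyshev polynomials yields
$$2\le\cosh\Big(\deg P_m\cdot\operatorname{arccosh}\frac{\kappa^2+A'\lambda}{\kappa^2-A'\lambda}\Big).$$
The inverse hyperbolic cosine is $O(\sqrt\lambda)$, so $\deg P_m\ge c\lambda^{-1/2}$. ∎

## 7. Conclusion and Open Problems

Under the hypotheses of Yao, Rosasco, and Caponnetto, we have found the best asymptotic guarantee for gradient descent with deterministic positive steps, together with schedules that attain it. Their polynomially decaying steps, suitably stopped, are optimal precisely in $\mathscr L^2_{\rho_X}$ with $r\le r_*$. In every other case, long steps are both more accurate and quadratically faster.

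Three questions remain. We have characterized $r_{**}$ and bounded it, but we have no closed form for it. Our schedules use $r$, $R$ and $M$, and we have not determined the best constant for steps chosen from the data. Finally, capacity assumptions lead to other variance functionals, for which the optimal positive steps are still to be found.

## References

N. AGARWAL, S. GOEL, C. ZHANG (2021): *Acceleration via fractal learning rate schedules*. arXiv:2103.01338.

A. ALI, J. Z. KOLTER, R. J. TIBSHIRANI (2019): *A continuous-time view of early stopping for least squares*. arXiv:1810.10082.

F. BAUER, S. PEREVERZEV, L. ROSASCO (2007): *On regularization algorithms in learning theory*. J. Complexity, **23**:52–72.

R. BHATIA (1997): Matrix Analysis. New York: Springer.

G. BLANCHARD, N. MÜCKE (2018): *Optimal rates for regularization of statistical inverse learning problems*. Found. Comput. Math., **18**:971–1013.

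L. H. DICKER (2016): *Ridge regression and asymptotic minimax estimation over spheres of growing dimension*. Bernoulli, **22**:1–37.

A. EREMENKO, P. YUDITSKII (2012): *Comb functions*. Contemp. Math., **578**:99–118.

S. FISCHER, I. STEINWART (2020): *Sobolev norm learning rates for regularized least-squares algorithms*. J. Mach. Learn. Res., **21**.

R. D. GILL, B. Y. LEVIT (1995): *Applications of the van Trees inequality: A Bayesian Cramér–Rao bound*. Bernoulli, **1**:59–79.

D. HSU, S. M. KAKADE, T. ZHANG (2012): *A tail inequality for quadratic forms of subgaussian random vectors*. Electron. Commun. Probab., **17**(52).

J. KIM, H. FU, P. BARTLETT, J. D. LEE, J. WU (2026): *Principal component regression dominates all monotone spectral filters for linear regression*. arXiv:2609.39440.

B. YA. LEVIN (1980): Distribution of Zeros of Entire Functions. Providence, RI: Amer. Math. Soc.

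J. LIN, A. RUDI, L. ROSASCO, V. CEVHER (2020): *Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces*. Appl. Comput. Harmon. Anal., **48**:868–890.

W. LU, J. DING, H. ZHANG, Q. LIN (2024): *On the Pinsker bound of inner product kernel regression in large dimensions*. arXiv:2409.00915.

A. S. NEMIROVSKII, B. T. POLYAK (1984): *Iterative methods for solving linear ill-posed problems under precise information I*. Engrg. Cybernetics, **22**.

M. NUSSBAUM (1985): *Spline smoothing in regression models and asymptotic efficiency in $L_2$*. Ann. Statist., **13**:984–997.

N. PAGLIANA, L. ROSASCO (2019): *Implicit regularization of accelerated methods in Hilbert spaces*. arXiv:1905.13000.

M. S. PINSKER (1980): *Optimal filtering of square-integrable signals in Gaussian noise*. Problems Inform. Transmission, **16**:120–133.

G. SZEGŐ (1975): Orthogonal Polynomials, 4th ed. Providence, RI: Amer. Math. Soc.

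J. A. TROPP (2015): *An introduction to matrix concentration inequalities*. Found. Trends Mach. Learn., **8**:1–230.

G. VAINIKKO (1987): *On the optimality of methods for ill-posed problems*. Z. Anal. Anwendungen, **6**:351–362.

M. VELIKANOV, M. PANOV, D. YAROTSKY (2024): *Generalization error of spectral algorithms*. arXiv:2403.11696.

Y. YAO, L. ROSASCO, A. CAPONNETTO (2007): *On early stopping in gradient descent learning*. Constr. Approx., **26**:289–315.

D. YOUNG (1953): *On Richardson's method for solving linear systems with positive definite matrices*. J. Math. and Phys., **32**:243–255.
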